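\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\RR{\mathbb{R}}
\def\DD{\mathbb{D}}
\def\KK{\mathbb{K}}
\def\UU{\mathbb{U}}
\def\dd{\,{\rm d}}

\begin{document}
\title{Bayes Localization of a Poisson Source.\\
A Short Proof in the Cusp Case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source on the plane is to be located from the Poisson processes recorded by
$k\geq 3$ detectors, when the front of each signal has a cusp. Chernoyarov,
Dachian and Kutoyants proved that, for large intensities, the Bayes estimator
is consistent, converges in distribution with all moments, and is
asymptotically efficient. We give a short self-contained proof of this theorem
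and of the corresponding minimax bound. The general theorem of Ibragimov and
Khasminskii is not needed: one application of H\"older's inequality bounds the
mean posterior density at every point. Convexity of the parameter set turns
out to be unnecessary.
\end{abstract}

\bigskip
\noindent\textbf{Key words}: Source localization, Poisson observations, cusp,
Bayes estimator, posterior density, Hellinger transform.

\section{Introduction}

Let $k\geq 3$ detectors stand at known points
$\vartheta_1,\ldots,\vartheta_k$ of the plane. At time $t=0$ a source at an
unknown point $\vartheta_0\in\Theta\subset\RR^2$ begins to emit. The signal
travels with known speed $\nu>0$, so from a point $\vartheta$ it reaches
detector $j$ at time $\tau_j(\vartheta)=\nu^{-1}\|\vartheta_j-\vartheta\|$.
The detectors record independent Poisson processes $X_1,\ldots,X_k$ on $[0,T]$
with intensities $n\ell_j(\vartheta_0,t)$, where
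\begin{equation}
\label{model}
\ell_j(\vartheta,t)=\lambda_0+S_j\bigl(t-\tau_j(\vartheta)\bigr).
\end{equation}
The noise level $\lambda_0>0$ and the signal shapes $S_j$ are known. We want
to estimate $\vartheta_0$ as $n\to\infty$.

The attainable accuracy depends on how abruptly the signal starts. The mean
square error has order $n^{-1}$ for a smooth front \cite{CK18} and order
$n^{-2}$ for a jump \cite{FKT18}. Between them lies the {\it cusp} case, in
which $S_j(t)$ starts like $t^\kappa$ with $0<\kappa<\frac12$ and the order is
$n^{-2/(2\kappa+1)}$. Dachian \cite{D03} studied a cusp for a single Poisson
process, and other models are surveyed in \cite{DKKN18}. The planar problem
was solved by Chernoyarov, Dachian and Kutoyants \cite[Theorem 1]{CDK18}. Our
purpose is to give a simpler proof of their theorem.

The proof in \cite{CDK18}, like the later one for two sources \cite{CDFK22},
expands the stochastic and the ordinary integral in the log-likelihood,
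distinguishing several time intervals and the two signs of the delay. It then
estimates the increments and the decay of the likelihood ratio field, and
obtains the properties of the estimator from Theorem 1.10.2 of Ibragimov and
Khasminskii \cite{IH81}. That theorem contains the main probabilistic
difficulty, which is to control the tails of the posterior distribution.

Here the tails are controlled by a direct inequality (Lemma \ref{L2}). Its
ingredients are familiar. Bounding the posterior denominator by Jensen's
inequality on a small ball is standard \cite{GGV00}, and so is the use of the
square root of the likelihood \cite{IH81}, \cite{W04}. They are usually
combined with a covering of the parameter set, often with tests (see
\cite{GGV00}, \cite{B14}), or applied to a fractional posterior \cite{BPY19}.
We bound the denominator twice, around the true point and around the competing
one, and this makes such devices unnecessary. We have not met the inequality
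in this form elsewhere.

The other ideas we use are known. The normalized likelihood ratio, the
truncation of the Bayes integrals and the derivation of a minimax bound from
Bayes risks come from \cite{IH81}. Finding a limit experiment through
Hellinger transforms is Le Cam's method \cite{LC86}. The covariance is
obtained by polarization, as for the limit process in \cite{DKKN18}. That
finite-dimensional convergence and a moment bound give convergence of
integrals goes back to \cite{G76}, \cite{CrK86}; we prove the case we need by
a standard sampling argument.

Let $\Ex_*$ denote expectation when all $k$ intensities equal $n\lambda_0$.
With respect to this law the observations have density
\begin{equation*}
L(\vartheta)=\exp\Bigl\{\sum_{j=1}^k\int_0^T
\ln\frac{\ell_j(\vartheta,t)}{\lambda_0}\dd X_j(t)
-n\sum_{j=1}^k\int_0^T[\ell_j(\vartheta,t)-\lambda_0]\dd t\Bigr\}.
\end{equation*}
Fix a positive continuous prior density $p$ on $\Theta$. The posterior density
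$p_n$ and the Bayes estimator (BE) $\tilde\vartheta_n$ for quadratic loss are
given by
\begin{equation*}
p_n(\theta)=\frac{p(\theta)L(\theta)}{M},\qquad
M=\int_\Theta p(\eta)L(\eta)\dd\eta,\qquad
\tilde\vartheta_n=\int_\Theta\theta\,p_n(\theta)\dd\theta .
\end{equation*}

\section{Main result}

The signals in \eqref{model} are
\begin{equation*}
S_j(t)=0\quad(t<0),\qquad
S_j(t)=\lambda_j(t)\min(t/\delta,1)^\kappa\quad(0\leq t\leq T).
\end{equation*}
We work under the assumptions of \cite{CDK18}.

\bigskip

Conditions $\mathscr C$.

$\mathscr C_1$. {\it $\Theta$ is a bounded convex open set, and
$0<\inf_\Theta\tau_j<\sup_\Theta\tau_j<T$ for each $j$.}

$\mathscr C_2$. {\it No detector belongs to $\Theta$.}

$\mathscr C_3$. {\it $0<\kappa<\frac12$ and $0<\delta<T$.}

$\mathscr C_4$. {\it Each $\lambda_j(\cdot)$ is positive and continuously
differentiable on $[0,T]$.}

$\mathscr C_5$. {\it The detectors are not all collinear.}

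\bigskip

Write $s_+=\max(s,0)$ and put
\begin{equation*}
H=\kappa+\tfrac12,\qquad \varphi_n=n^{-\frac1{2H}},\qquad
m_j=\frac{\vartheta_j-\vartheta_0}{\|\vartheta_j-\vartheta_0\|},\qquad
\gamma_j=\frac{\lambda_j(0)}{\delta^\kappa\sqrt{\lambda_0}} .
\end{equation*}
A linear change of variable gives
\begin{equation}
\label{scale}
\int_\RR\bigl[(s+v)_+^\kappa-(s+w)_+^\kappa\bigr]^2\dd s=\Gamma|v-w|^{2H},
\quad \Gamma=\int_0^\infty\bigl[s^\kappa-(s-1)_+^\kappa\bigr]^2\dd s,
\end{equation}
and $\Gamma<\infty$ because $\kappa<\frac12$. Take independent two-sided
Wiener processes $W_j$ and set
$B_j(v)=\int_\RR[(s+v)_+^\kappa-s_+^\kappa]\dd W_j(s)$. Then
$\Gamma^{-1/2}B_j$ is a fractional Brownian motion with Hurst index $H$
\cite{MVN68}, and we use its continuous version. For $u\in\RR^2$ define
\begin{gather*}
J(u)=\sum_{j=1}^k\gamma_jB_j(\langle m_j,u\rangle),\qquad
\sigma^2(u)=\Gamma\sum_{j=1}^k\gamma_j^2|\langle m_j,u\rangle|^{2H},\\
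Z(u)=\exp\Bigl\{J(u)-\frac{\sigma^2(u)}2\Bigr\},\qquad
\tilde\zeta=\nu\,\frac{\int_{\RR^2}uZ(u)\dd u}{\int_{\RR^2}Z(u)\dd u}.
\end{gather*}
By \eqref{scale}, $\Ex[J(u)-J(v)]^2=\sigma^2(u-v)$. These $Z$ and
$\tilde\zeta$ are those of \cite{CDK18}, whose constants $R_{j,-}$ and
$R_{j,+}$ both equal $\Gamma\gamma_j^2$. Their laws depend on $\vartheta_0$
through the $m_j$, and we indicate this by writing $\Ex_{\vartheta_0}$.

The integrals defining $\tilde\zeta$ converge almost surely. Indeed, the
maximum of a continuous Gaussian process on a compact interval has finite
mean, so self-similarity gives
$\sum_{i\geq0}2^{-i}\,\Ex\max_{|v|\leq2^i}|B_j(v)|
=C\sum_{i\geq0}2^{i(H-1)}<\infty$. Hence $J(u)=o(\|u\|)$ at infinity almost
surely. On the other hand the $m_j$ span the plane by $\mathscr C_5$, so
$\sigma^2(u)\geq c\|u\|^{2H}$, where $2H>1$. Here and below $c,C$ are positive
constants, independent of $n$, which may change from line to line.

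The minimax bound for this problem states that, for all estimators
$\bar\vartheta_n$ and all $\vartheta_0\in\Theta$,
\begin{equation}
\label{lb}
\lim_{\varepsilon\to0}\liminf_{n\to\infty}
\sup_{\|\vartheta-\vartheta_0\|\leq\varepsilon}
n^{\frac2{2\kappa+1}}\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2
\geq\Ex_{\vartheta_0}\|\tilde\zeta\|^2 .
\end{equation}
An estimator is {\it asymptotically efficient} if for every
$\vartheta_0\in\Theta$ it gives equality in \eqref{lb}, with $\lim$ in place
of $\liminf$.

\begin{theorem}[\cite{CDK18}]
\label{T1}
Under the conditions $\mathscr C$ the BE is consistent uniformly on $\Theta$.
Uniformly for $\vartheta_0$ in compact subsets of $\Theta$,
\begin{equation*}
n^{\frac1{2\kappa+1}}(\tilde\vartheta_n-\vartheta_0)\Longrightarrow\tilde\zeta,
\qquad
n^{\frac r{2\kappa+1}}\Ex_{\vartheta_0}\|\tilde\vartheta_n-\vartheta_0\|^r
\longrightarrow\Ex_{\vartheta_0}\|\tilde\zeta\|^r<\infty
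\end{equation*}
for every $r>0$. The bound \eqref{lb} holds and the BE is asymptotically
efficient.
\end{theorem}

\noindent{\bf Proof.} We need three properties of the signals:
\begin{equation}
\label{S}
\begin{gathered}
|S_j(t)-S_j(s)|\leq C\,|t_+^\kappa-s_+^\kappa|,\qquad
S_j(t)\geq c\,t_+^\kappa\qquad(s,t\leq T),\\
\lim_{h\downarrow0}h^{-\kappa}S_j(hs)=\gamma_j\sqrt{\lambda_0}\;s_+^\kappa
\qquad(s\in\RR).
\end{gathered}
\end{equation}
The first holds because $S_j$ is continuous, vanishes for $t\leq0$, and
satisfies $|S_j'(t)|\leq Ct^{\kappa-1}$ on $(0,T]\setminus\{\delta\}$. The
other two are immediate from the definition.

A Poisson process $X$ on $[0,T]$ with intensity $\mu(t)$ satisfies
$\Ex\exp\int f\dd X=\exp\int(e^f-1)\mu\dd t$ for every bounded measurable
complex $f$, as one sees by conditioning on the number of points. So for
$\eta_0,\ldots,\eta_N\in\Theta$ and complex $z_0,\ldots,z_N$ with sum $1$, the
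Hellinger transform is
\begin{equation}
\label{HT}
\Ex_*\prod_iL(\eta_i)^{z_i}=\exp\Bigl\{n\sum_{j=1}^k\int_0^T
\Bigl[\prod_i\ell_j(\eta_i,t)^{z_i}-\sum_iz_i\ell_j(\eta_i,t)\Bigr]\dd t\Bigr\}.
\end{equation}
We deduce three lemmas from \eqref{S} and \eqref{HT}, and then the theorem.

\begin{lemma}
\label{L1}
For all $\theta,\eta\in\Theta$ and all $n$,
\begin{equation*}
\Ex_*\sqrt{L(\theta)L(\eta)}\leq e^{-cn\|\theta-\eta\|^{2H}},\qquad
\Ex_*\frac{L(\theta)^3}{L(\eta)^2}\leq e^{Cn\|\theta-\eta\|^{2H}} .
\end{equation*}
\end{lemma}

\noindent{\bf Proof.} Put $x=\ell_j(\theta,t)$ and $y=\ell_j(\eta,t)$, so that
$\lambda_0\leq x,y\leq C$. For the two expectations the integrands in
\eqref{HT} are
\begin{equation*}
\sqrt{xy}-\frac{x+y}2=-\frac{(x-y)^2}{2(\sqrt x+\sqrt y)^2},\qquad
\frac{x^3}{y^2}-3x+2y=\frac{x+2y}{y^2}\,(x-y)^2 .
\end{equation*}
It is therefore enough to show that $\sum_j\int_0^T(x-y)^2\dd t$ lies between
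two positive multiples of $\|\theta-\eta\|^{2H}$.

Let $a_j\leq a_j+h_j<T$ be the times $\tau_j(\theta),\tau_j(\eta)$ in
increasing order. The $j$-th integral equals
$\int_0^{T-a_j}[S_j(t)-S_j(t-h_j)]^2\dd t$. By \eqref{S} and \eqref{scale} it
is at most $Ch_j^{2H}$, and it is at least
$\int_0^{h_j}S_j(t)^2\dd t\geq ch_j^{2H}$. The triangle inequality gives
$h_j\leq\nu^{-1}\|\theta-\eta\|$. In the other direction, expanding the
squared distances gives
\begin{equation*}
\frac2{\nu^2}\bigl|\langle\vartheta_j-\vartheta_1,\theta-\eta\rangle\bigr|
=\bigl|\tau_1(\theta)^2-\tau_1(\eta)^2-\tau_j(\theta)^2+\tau_j(\eta)^2\bigr|
\leq2T(h_1+h_j).
\end{equation*}
The vectors $\vartheta_j-\vartheta_1$ span the plane by $\mathscr C_5$, so
$\|\theta-\eta\|\leq C\max_jh_j$.\hfill$\square$

\bigskip

The next lemma is the main step. Let $\Pi(\theta,h)>0$ be the prior
probability of the disc of radius $h$ centred at $\theta\in\Theta$.

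\begin{lemma}
\label{L2}
For all $\vartheta,\theta\in\Theta$, all $h>0$ and all $n$,
\begin{equation*}
\Ex_\vartheta\,p_n(\theta)\leq
\frac{p(\theta)}{\sqrt{\Pi(\vartheta,h)\Pi(\theta,h)}}\,
\exp\bigl\{Cnh^{2H}-cn\|\theta-\vartheta\|^{2H}\bigr\}.
\end{equation*}
\end{lemma}

\noindent{\bf Proof.} By H\"older's inequality with exponents $2,4,4$,
\begin{equation*}
\frac{\Ex_\vartheta\,p_n(\theta)}{p(\theta)}
=\Ex_*\frac{L(\vartheta)L(\theta)}M
\leq\Bigl(\Ex_*\sqrt{L(\vartheta)L(\theta)}\Bigr)^{\frac12}
\Bigl(\Ex_*\frac{L(\vartheta)^3}{M^2}\Bigr)^{\frac14}
\Bigl(\Ex_*\frac{L(\theta)^3}{M^2}\Bigr)^{\frac14}.
\end{equation*}
Lemma \ref{L1} bounds the first factor. For the last one, restrict the
integral $M$ to the disc around $\theta$, and apply Jensen's inequality for
$x\mapsto x^{-2}$ and then Lemma \ref{L1}:
\begin{equation*}
\Ex_*\frac{L(\theta)^3}{M^2}\leq\frac1{\Pi(\theta,h)^3}
\int_{\eta\in\Theta,\ \|\eta-\theta\|\leq h}
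\Ex_*\frac{L(\theta)^3}{L(\eta)^2}\;p(\eta)\dd\eta
\leq\frac{e^{Cnh^{2H}}}{\Pi(\theta,h)^2}.
\end{equation*}
The same estimate at $\vartheta$ bounds the middle factor.\hfill$\square$

\bigskip

To obtain uniform statements we let the true value move. Fix any sequence
$\theta_n\to\vartheta_0$ in $\Theta$ and put
\begin{equation*}
\theta_{n,u}=\theta_n+\nu\varphi_nu,\qquad
Z_n(u)=\frac{L(\theta_{n,u})}{L(\theta_n)},\qquad
u\in\UU_n=\{u:\theta_{n,u}\in\Theta\}.
\end{equation*}
Every bounded set is contained in $\UU_n$ for large $n$.

\begin{lemma}
\label{L3}
Under $\Pb_{\theta_n}$ the finite-dimensional distributions of $Z_n$ converge
to those of $Z$.
\end{lemma}

\noindent{\bf Proof.} On $\{1,\ldots,k\}\times[0,T]$ let $\mu_n$ be the
measure with density $n\ell_j(\theta_n,t)$, and let
$f_u(j,t)=\ell_j(\theta_{n,u},t)/\ell_j(\theta_n,t)-1$. By \eqref{S},
$\sup|f_u|=O(\varphi_n^\kappa)$ for fixed $u$. We claim that for fixed $u,v$
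\begin{equation}
\label{dist}
\int(f_u-f_v)^2\dd\mu_n\longrightarrow\sigma^2(u-v).
\end{equation}
Fix $j$, and let $a\leq a+h$ be the times
$\tau_j(\theta_{n,u}),\tau_j(\theta_{n,v})$ in increasing order. The function
$\tau_j$ is continuously differentiable near $\vartheta_0$, with gradient
$-m_j/\nu$ at that point. Hence $h\to0$, $a\to\tau_j(\vartheta_0)<T$ and
$nh^{2H}\to|\langle m_j,u-v\rangle|^{2H}$. If $h=0$, detector $j$ contributes
nothing to the integral in \eqref{dist}. Otherwise the substitution $t=a+hs$
shows that it contributes
\begin{equation*}
nh^{2H}\int_0^{(T-a)/h}
\frac{\bigl[h^{-\kappa}S_j(hs)-h^{-\kappa}S_j(h(s-1))\bigr]^2}
{\lambda_0+S_j\bigl(a-\tau_j(\theta_n)+hs\bigr)}\dd s .
\end{equation*}
By \eqref{S} the integrand tends to $\gamma_j^2[s^\kappa-(s-1)_+^\kappa]^2$
and is bounded by a constant multiple of this integrable function. So in
either case the contribution is $nh^{2H}(\Gamma\gamma_j^2+o(1))$, which proves
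\eqref{dist}. Since $f_0=0$ and $J(0)=0$, polarization gives
$\int f_uf_v\dd\mu_n\to\Ex J(u)J(v)$.

Now take points $u_1,\ldots,u_N$ and purely imaginary numbers
$z_1,\ldots,z_N$. Apply \eqref{HT} with $\eta_0=\theta_n$,
$z_0=1-z_1-\cdots-z_N$ and $\eta_i=\theta_{n,u_i}$, and expand to second
order:
\begin{align*}
\Ex_{\theta_n}\prod_{i=1}^NZ_n(u_i)^{z_i}
&=\exp\int\Bigl[\prod_{i=1}^N(1+f_{u_i})^{z_i}-1
-\sum_{i=1}^Nz_if_{u_i}\Bigr]\dd\mu_n\\
&=\exp\Bigl\{\frac12\int\Bigl[\Bigl(\sum_{i=1}^Nz_if_{u_i}\Bigr)^2
-\sum_{i=1}^Nz_if_{u_i}^2\Bigr]\dd\mu_n+o(1)\Bigr\}.
\end{align*}
The remainder is $o(1)$ because it is at most
$C\sum_i\sup|f_{u_i}|\int f_{u_i}^2\dd\mu_n$. The last expression tends to
\begin{equation*}
\exp\Bigl\{\frac12\,\Ex\Bigl(\sum_{i=1}^Nz_iJ(u_i)\Bigr)^2
-\frac12\sum_{i=1}^Nz_i\sigma^2(u_i)\Bigr\}=\Ex\prod_{i=1}^NZ(u_i)^{z_i}.
\end{equation*}
Thus the characteristic function of $(\ln Z_n(u_i))_{i\leq N}$ converges to
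that of $(\ln Z(u_i))_{i\leq N}$.\hfill$\square$

\bigskip

We now prove the assertions of the theorem.

\medskip

{\it Consistency.} For fixed $h$ we have
$\inf_{\theta\in\Theta}\Pi(\theta,h)>0$. Indeed, finitely many discs of radius
$h/2$ centred in $\Theta$ cover $\Theta$, and each disc of radius $h$ centred
in $\Theta$ contains one of them. Given $\varepsilon>0$, use Lemma \ref{L2}
with $Ch^{2H}=\frac c2\varepsilon^{2H}$ and integrate over $\theta$. This
gives positive constants $C_\varepsilon,c_\varepsilon$ such that
\begin{equation}
\label{far}
\sup_{\vartheta\in\Theta}\Ex_\vartheta
\int_{\|\theta-\vartheta\|>\varepsilon}p_n(\theta)\dd\theta
\leq C_\varepsilon e^{-c_\varepsilon n}.
\end{equation}
Hence $\sup_{\vartheta\in\Theta}\Ex_\vartheta\|\tilde\vartheta_n-\vartheta\|
\leq\varepsilon+{\rm diam}(\Theta)\,C_\varepsilon e^{-c_\varepsilon n}$, and
uniform consistency follows.

\medskip

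{\it Posterior moments.} Choose $\varepsilon$ so that the closed disc of
radius $3\varepsilon$ around $\vartheta_0$ lies in $\Theta$. On this disc $p$
is bounded above and away from zero. For large $n$ and
$\|\theta-\theta_n\|\leq\varepsilon$ we thus have
$\Pi(\theta,\varphi_n)\geq c\varphi_n^2$, and Lemma \ref{L2} with
$h=\varphi_n$ gives
\begin{equation}
\label{near}
\Ex_{\theta_n}p_n(\theta)\leq
C\varphi_n^{-2}e^{-cn\|\theta-\theta_n\|^{2H}} .
\end{equation}
Let $q_n(u)=(\nu\varphi_n)^2p_n(\theta_{n,u})$, extended by zero outside
$\UU_n$, be the posterior density of $u$. By \eqref{near} and \eqref{far}, for
every $r>0$,
\begin{equation}
\label{mom}
\Ex_{\theta_n}\int\|u\|^rq_n(u)\dd u\leq
C\int_{\RR^2}\|u\|^re^{-c\|u\|^{2H}}\dd u
+C\varphi_n^{-r}e^{-c_\varepsilon n}=O(1).
\end{equation}
The normalized error is
\begin{equation*}
\xi_n=\frac{\tilde\vartheta_n-\theta_n}{\nu\varphi_n}=\int u\,q_n(u)\dd u .
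\end{equation*}
By \eqref{mom} and Jensen's inequality, $\Ex_{\theta_n}\|\xi_n\|^r=O(1)$ for
every $r\geq1$.

\medskip

{\it Limit distribution.} We work under $\Pb_{\theta_n}$ and use twice the
following elementary fact about random vectors \cite[Theorem 3.2]{Bil99}.

\begin{quote}
(A) If $A_n^N\Rightarrow A^N$ as $n\to\infty$ for each $N$, if
$A^N\Rightarrow A$ as $N\to\infty$, and if
$\lim_N\limsup_n\Ex\|A_n^N-A_n\|=0$, then $A_n\Rightarrow A$.
\end{quote}

Fix $R>0$. On the disc $\DD_R=\{\|u\|\leq R\}$ consider the $\RR^3$-valued
fields
\begin{equation*}
Y_n(u)=p(\theta_{n,u})Z_n(u)\,(1,u),\qquad Y(u)=p(\vartheta_0)Z(u)\,(1,u),
\end{equation*}
and let $\bar Y_n,\bar Y$ be their averages over $\DD_R$. The second moments
of these fields are bounded uniformly in $u\in\DD_R$ and large $n$, since
$\Ex_{\theta_n}Z_n(u)^3\leq e^{C\|u\|^{2H}}$ by Lemma \ref{L1} and
$\Ex Z(u)^2=e^{\sigma^2(u)}$. Let $U_1,U_2,\ldots$ be independent uniform
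points of $\DD_R$, independent of the fields. Given $Y_n$, the vectors
$Y_n(U_i)$ are independent with mean $\bar Y_n$, and likewise for $Y$.
Therefore
\begin{equation*}
\Ex\Bigl\|\frac1N\sum_{i=1}^NY_n(U_i)-\bar Y_n\Bigr\|^2\leq\frac{C_R}N,\qquad
\Ex\Bigl\|\frac1N\sum_{i=1}^NY(U_i)-\bar Y\Bigr\|^2\leq\frac{C_R}N .
\end{equation*}
For fixed $N$ the first sample mean converges in distribution to the second,
by Lemma \ref{L3} applied conditionally on $U_1,\ldots,U_N$. So
$\bar Y_n\Rightarrow\bar Y$ by (A). The first coordinate of $\bar Y$ is
positive, and dividing by the first coordinates we get
\begin{equation*}
\xi_n^R:=\frac{\int_{\DD_R}u\,q_n(u)\dd u}{\int_{\DD_R}q_n(u)\dd u}
\Longrightarrow
\xi^R:=\frac{\int_{\DD_R}uZ(u)\dd u}{\int_{\DD_R}Z(u)\dd u}.
\end{equation*}
As $R\to\infty$, $\nu\xi^R\to\tilde\zeta$ almost surely. Since
$\|\xi_n^R\|\leq R$, we also have
\begin{equation*}
\|\xi_n-\xi_n^R\|=\Bigl\|\int_{\|u\|>R}(u-\xi_n^R)\,q_n(u)\dd u\Bigr\|
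\leq\frac2R\int\|u\|^2q_n(u)\dd u .
\end{equation*}
By \eqref{mom} and (A), $\nu\xi_n\Rightarrow\tilde\zeta$.

\medskip

{\it Moments and uniformity.} Let $g$ be a continuous function on $\RR^2$ of
at most polynomial growth. Put
$G_n(\vartheta)=\Ex_\vartheta\,
g\bigl(\varphi_n^{-1}(\tilde\vartheta_n-\vartheta)\bigr)$ and
$G(\vartheta)=\Ex_\vartheta\,g(\tilde\zeta)$. All moments of $\xi_n$ are
bounded, so $g(\nu\xi_n)$ is uniformly integrable. Thus $G$ is finite and
\begin{equation}
\label{cc}
G_n(\theta_n)\longrightarrow G(\vartheta_0)\qquad
\text{whenever }\theta_n\to\vartheta_0\in\Theta .
\end{equation}
This also holds for points given only along a subsequence, since the gaps can
be filled with $\vartheta_0$. If $\eta_i\to\vartheta_0$, we can choose
$n_1<n_2<\cdots$ with $|G_{n_i}(\eta_i)-G(\eta_i)|<1/i$, so \eqref{cc} shows
that $G$ is continuous. Consequently $G_{n_i}(\eta_i)-G(\eta_i)\to0$ for all
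$n_1<n_2<\cdots$ and all sequences $\eta_i$ converging in $\Theta$. This means
that $G_n\to G$ uniformly on every compact $\KK\subset\Theta$. Taking $g$
bounded gives the uniform convergence in distribution, and $g(x)=\|x\|^r$
gives that of the moments.

\medskip

{\it Efficiency.} Take $g(x)=\|x\|^2$. For small $\varepsilon$, uniform
convergence gives
\begin{equation*}
\lim_{n\to\infty}\sup_{\|\vartheta-\vartheta_0\|\leq\varepsilon}G_n(\vartheta)
=\max_{\|\vartheta-\vartheta_0\|\leq\varepsilon}G(\vartheta),
\end{equation*}
which tends to $G(\vartheta_0)$ as $\varepsilon\to0$. So the BE gives equality
in \eqref{lb}.

It remains to prove \eqref{lb} for an arbitrary $\bar\vartheta_n$. Let
$\DD\subset\Theta$ be the open disc of radius $\varepsilon$ around
$\vartheta_0$, and let $\vartheta_n^{\DD}$ be the BE for the uniform prior on
$\DD$. It minimizes the average quadratic risk over $\DD$, so
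\begin{equation*}
\sup_{\vartheta\in\DD}\varphi_n^{-2}
\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2
\geq\frac1{\pi\varepsilon^2}\int_{\DD}\varphi_n^{-2}
\Ex_\vartheta\|\vartheta_n^{\DD}-\vartheta\|^2\dd\vartheta .
\end{equation*}
The conditions $\mathscr C$ hold with $\DD$ in place of $\Theta$, and
$G(\vartheta)$ depends neither on the parameter set nor on the prior. By what
has been proved, the integrand tends to $G(\vartheta)$. By Fatou's lemma the
lower limit of the right side is at least the average of $G$ over $\DD$, and
this average tends to $G(\vartheta_0)$ as $\varepsilon\to0$. This completes
the proof of Theorem \ref{T1}.\hfill$\square$

\section{Discussion}

The authors of \cite{CDK18} point out that $\mathscr C_1$ is restrictive,
because a convex region cannot surround a detector without containing it, and
they remark that their proof can be adapted to such regions. The proof above
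needs no adaptation. It never uses convexity, and it uses
$\vartheta_0\ne\vartheta_j$ only to define $m_j$ and to differentiate $\tau_j$
at $\vartheta_0$. So $\Theta$ may be any bounded open set on which all
$\tau_j<T$. Consistency is then still uniform on $\Theta$, and the other
assertions hold at all points other than the detectors, uniformly on compact
sets of such points. Nothing is assumed about the prior density near the
boundary.

Lemma \ref{L2} is not specific to Poisson processes or to the plane. It
applies to any family of positive densities satisfying the two inequalities of
Lemma \ref{L1}. The second of them bounds a third moment of the likelihood
ratio. The general theory of \cite{IH81} does not assume such a bound, but
here the noise $\lambda_0>0$ supplies it at no cost, and this is what allows a
short proof.

Like Theorem 1 of \cite{CDK18}, our argument concerns only the BE. The maximum
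likelihood estimator depends on suprema of $Z_n$, and its study would require
estimates of the sample paths of this field.

\end{document}
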